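# Petz Rigidity of Additive Quantum Divergences on Invertible States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all additive quantum extensions of the Rényi divergence of order $0<\alpha<\infty$ that satisfy data processing on pairs of invertible finite-dimensional states. We determine those for which equality in data processing implies Petz recovery, assuming neither a formula nor continuity.

Our first main result is that, for $\alpha\ge1$, recovery holds for every extension except the geometric one, which satisfies data processing only for $\alpha\le2$. In particular, the Belavkin–Staszewski (BS) entropy is the only relative entropy in this class that fails Petz's theorem. Our second main result identifies the exceptions for $\alpha<1$. They are the averages of a one-parameter family built from the fidelity between two points of the geodesic joining the states. Their equality classes include an infinite strictly decreasing chain between the BS and Petz classes. Our third main result is that the orders $\alpha\ge1$ admit exactly two notions of invertible quantum Markov chain, the usual one and the BS one.

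## 1. Introduction

A stochastic map preserves the Kullback–Leibler divergence of two positive distributions exactly when it is sufficient for them [14]. Petz proved the quantum counterpart for the Umegaki relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$: a channel saturates the data-processing inequality (DPI) if and only if a second channel recovers both states [19]. This theorem underlies the structure theory of quantum Markov chains (QMCs) [9].

Petz's theorem does not hold for every quantum divergence. The BS entropy [2] has a strictly larger equality class [11], which leads to the larger class of BS-QMCs [3]. The theorem also fails for the fidelity. It holds for the Petz–Rényi divergences of order below two [11] and for the sandwiched divergences of order above one [12]. More generally, for faithful states it is known for the $\alpha$–$z$ divergences in their DPI range, away from $\alpha=z=\frac12$ and $z=\alpha-1$ [10, 13]. Each of these proofs starts from a formula for the divergence.

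Capel and Costa Rico [4] recently joined the Umegaki and BS entropies by a family $D^t$, and the Petz and geometric Rényi divergences by a family $D^t_\alpha$. One might expect the equality class to grow gradually along such a path. They proved instead that, for $0<\alpha<2$, it is the Petz class for every $t<1$ and jumps to the BS class at $t=1$. This leaves a basic question: could some other relative entropy have a third equality class?

There are many candidates. Further interpolations appear in [17], and Roy [21] has described all additive extensions through averages and pointwise limits of complex-interpolation constructions. However, equality classes are not stable under pointwise limits, as the path $D^t$ shows. We answer the question directly from the axioms, at every order.

**Standing convention.** Hilbert spaces are finite dimensional, and the states in all main results are invertible. The output space of a channel $\Phi$ is the support of $\Phi(I)$. Singular matrices enter as tools in the proofs.

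### 1.1 Main results

**Definitions.** A *quantum Rényi divergence of order* $\alpha\in(0,\infty)$ is a real function $\mathbb D$ on pairs of invertible states, in all dimensions, with three properties:

1. $\mathbb D(\Phi(\rho)\|\Phi(\sigma))\le\mathbb D(\rho\|\sigma)$ for every channel $\Phi$.
2. $\mathbb D(\rho\otimes\rho'\|\sigma\otimes\sigma')=\mathbb D(\rho\|\sigma)+\mathbb D(\rho'\|\sigma')$.
3. On commuting pairs, $\mathbb D$ is the classical Rényi divergence of order $\alpha$ (Kullback–Leibler if $\alpha=1$).

Let $\mathfrak F(\mathbb D)$ be the class of triples $(\rho,\sigma,\Phi)$ that saturate the DPI. It contains the *Petz class* $\mathfrak F_{\rm P}$ of triples for which some channel maps $(\Phi(\rho),\Phi(\sigma))$ back to $(\rho,\sigma)$.

Write $\rho\#_s\sigma=\rho^{1/2}(\rho^{-1/2}\sigma\rho^{-1/2})^s\rho^{1/2}$ for the affine-invariant geodesic, and $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$ for the fidelity. The geometric divergences and the BS entropy are

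$$\widehat D_\alpha(\rho\|\sigma)=\frac{\log\operatorname{Tr}(\rho\#_{1-\alpha}\sigma)}{\alpha-1},\qquad \widehat D_1(\rho\|\sigma)=\operatorname{Tr}\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).$$

For $0<\alpha<1$ and $0\le r\le\min\{\alpha,1-\alpha\}$, set

$$D_\alpha^{[r]}(\rho\|\sigma)=\frac1{\alpha-1}\log F\big(\rho\#_{1-\alpha-r}\sigma,\ \rho\#_{1-\alpha+r}\sigma\big).$$

This is an instance of the device of inserting geometric means into a given divergence [17]. It includes $D_\alpha^{[0]}=\widehat D_\alpha$ and $D_{1/2}^{[1/2]}=-2\log F$. We call $\mathbb D$ *exceptional* if either

- $1\le\alpha\le2$ and $\mathbb D=\widehat D_\alpha$, or
- $0<\alpha<1$ and $\mathbb D=\int D_\alpha^{[r]}\,d\nu(r)$ for a probability measure $\nu$.

**Equality and recovery.**

**Theorem 1.1 (Classification).** *For every quantum Rényi divergence $\mathbb D$ on invertible states,*

$$\boxed{\ \mathfrak F(\mathbb D)=\mathfrak F_{\rm P}\iff\mathbb D\text{ is not exceptional.}\ }$$

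Thus Petz's theorem characterizes the BS entropy as its only exception at order one, and it has no exception above order two. The jump found in [4] occurs along every path of additive relative entropies from Umegaki to BS.

The theorem contains the logarithmic and Rényi cases of the rigidity theorem of [4]. For invertible states it also covers the line $z=\alpha-1$, $\alpha>2$, which lies outside the recovery region of [10, 13].

**A hierarchy below order one.** The divergences $\widehat D_\alpha$, $0<\alpha\le2$, share one equality class $\mathfrak F_{\rm BS}$ [11, Theorem 3.34].

**Theorem 1.2.** *For each $0<\alpha<1$ there are quantum Rényi divergences $\mathbb D_k$ of order $\alpha$ with*

$$\mathfrak F_{\rm BS}=\mathfrak F(\mathbb D_0)\supsetneq\mathfrak F(\mathbb D_1)\supsetneq\mathfrak F(\mathbb D_2)\supsetneq\cdots\supsetneq\mathfrak F_{\rm P}.$$

**Quantum Markov chains.** For $\alpha\ge1$, the invertible states on which a conditional mutual information of $\mathbb D$ vanishes are either the QMCs or the BS-QMCs (Corollary 6.2).

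**Method.** Once $\mathbb D$ respects direct sums, it yields a convex function of the pair and a concave function of a second variable, the Gram matrix. Equality in the DPI creates a flat direction for both. Permutations of tensor factors extend each flat direction to singular matrices, where the divergence can be analyzed through a scalar representation theorem [18].

For $\alpha\ne1$, the reduction to divergences that respect direct sums uses one result of [21]. The case $\alpha=1$ does not depend on it.

## 2. Preliminaries

### 2.1 Sufficiency and closures

A triple belongs to $\mathfrak F_{\rm P}$ if and only if it preserves $D$, and if and only if

$$\rho^{it}\sigma^{-it}=\Phi^*\big(\Phi(\rho)^{it}\Phi(\sigma)^{-it}\big),\qquad t\in\mathbb R;\tag{2.1}$$

see [19] and [11, Theorem 3.18].

Consider a homogeneous concave function of positive definite matrices, or of pairs of them, whose modulus is bounded by a multiple of the trace. Its *closure* is a finite concave extension to semidefinite matrices. It is upper semicontinuous and continuous on every line segment [20, Theorem 7.5 and Corollary 7.5.1]. All direct-sum, tensor and monotonicity rules below pass to the closure: add $\varepsilon I$, to one tensor factor at a time, and let $\varepsilon\downarrow0$.

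### 2.2 Flags

For $p,q>0$, put $\delta(p,q)=\operatorname{sgn}(\alpha-1)p^\alpha q^{1-\alpha}$ if $\alpha\ne1$, and $\delta(p,q)=p\log(p/q)$ if $\alpha=1$. For states $\rho,\sigma$, define

$$\Delta(p\rho\|q\sigma)=\delta\big(p,qe^{-\mathbb D(\rho\|\sigma)}\big).$$

This function of positive definite pairs is positively homogeneous. It satisfies the DPI, with the same equality cases as $\mathbb D$. If $|x|$ denotes the trace of the first entry of a pair $x$, additivity becomes the *tensor rule*

$$\Delta(x\otimes y)=\begin{cases}\operatorname{sgn}(\alpha-1)\,\Delta(x)\Delta(y),&\alpha\ne1,\\ \Delta(x)|y|+|x|\Delta(y),&\alpha=1.\end{cases}\tag{2.2}$$

We say that $\mathbb D$ obeys the *flag rule* if $\Delta(x\oplus y)=\Delta(x)+\Delta(y)$. Forgetting the flag then shows that $\Delta$ is subadditive, hence convex and continuous. It is also nonincreasing in its second entry. To see this, let $\varepsilon\downarrow0$ in

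$$\Delta(\rho\|\sigma+\sigma')\le\Delta((1-\varepsilon)\rho\|\sigma)+\Delta(\varepsilon\rho\|\sigma'),\qquad\sigma'>0.$$

The next fact is also in [21]. We include a proof.

**Lemma 2.1.** *At order one, the flag rule always holds.*

*Proof.* Let $x=\bigoplus_i(p_i\rho_i,q_i\sigma_i)$, where $p,q$ are probability vectors and the $x_i=(\rho_i,\sigma_i)$ are pairs of states. Choose a positive classical pair $u$ from which each $x_i$ can be prepared by a channel [16].

Fix a small $\varepsilon>0$ and put $n_i^\pm=\lfloor n(p_i\pm\varepsilon)\rfloor$ and $y^\pm=\bigotimes_i x_i^{\otimes n_i^\pm}$. Let $\mathcal T$ be the set of words of length $n$ in which each $i$ occurs between $n_i^-$ and $n_i^+$ times.

For a set $\mathcal S$ of words, let $u_{\mathcal S}$ be the classical pair that draws a word from $(p,q)^{\otimes n}$ and appends a sample of $u^{\otimes n}$ if the word lies in $\mathcal S$. The classical chain rule gives

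$$\mathbb D(u_{\mathcal S})=nD(p\|q)+p^{\otimes n}(\mathcal S)\,nD(u).$$

There are channels

$$u_{\mathcal T^c}\otimes y^+\longmapsto x^{\otimes n},\qquad x^{\otimes n}\otimes u^{\otimes n}\longmapsto u_{\mathcal T}\otimes y^-.$$

On words in $\mathcal T$, they rearrange and discard the available quantum systems. On other words, they prepare the required systems from $u^{\otimes n}$. Apply the DPI, divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. Since $p^{\otimes n}(\mathcal T)\to1$, we obtain $\mathbb D(x)=D(p\|q)+\sum_ip_i\mathbb D(x_i)$. ∎

At other orders we use the following result, which builds on Haapasalo's barycentric theorem [7].

**Proposition 2.2 (Roy [21, Lemma 2.2 and Proposition 2.3]).** *For $\alpha\ne1$, the quantum Rényi divergences of order $\alpha$ that obey the flag rule form a compact metrizable space under pointwise convergence. Every quantum Rényi divergence of order $\alpha$ is the average of these with respect to a Borel probability measure.*

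### 2.3 Monotone additive statistics

For a finitely supported real random variable $\xi$, put $k_s(\xi)=s^{-1}\log\mathbb E\,e^{s\xi}$, extended by continuity to $s=0,\pm\infty$.

**Lemma 2.3.** *Let $\kappa$ be a real function of finitely supported laws. Assume that it fixes constants, is additive over independent sums, and is nondecreasing for the pointwise order. Then $\kappa=\int k_s\,dm(s)$ for a probability measure $m$ on $[-\infty,\infty]$.*

*For $r>0$, the bound $\kappa\le k_r$ implies $m((r,\infty])=0$, and $\kappa\ge k_{-r}$ implies $m([-\infty,-r))=0$.*

*Proof.* The function $\kappa$ is Lipschitz for the supremum norm. Hence $\lim_n\kappa(\lfloor n\xi\rfloor/n)$ extends it to bounded random variables with the same properties. On that domain, the representation is the theorem of Mu, Pomatto, Strack and Tamuz [18, Theorem 1].

Let $\xi=L$ with probability $e^{-rL}$, and $\xi=0$ otherwise. Then all $k_s(\xi)$ are nonnegative, $k_r(\xi)\le r^{-1}\log2$, and $k_s(\xi)\ge L(1-r/s)$ for $s>r$. Letting $L\to\infty$ proves the first support claim. The variable $-\xi$ proves the second. ∎

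## 3. Extension along the geodesic

Throughout Sections 3–5, $\mathbb D$ obeys the flag rule.

### 3.1 The Gram function

Every geodesic $\rho\#_s\sigma$ has the form $G_\tau(s)=\tau^{1/2}e^{sH}\tau^{1/2}$, with $\tau>0$ and $H$ Hermitian. Define

$$\Theta(\tau,H)=\Delta\big(G_\tau(0)\|G_\tau(1)\big).$$

Polar decomposition gives

$$\Theta(SS^*,H)=\Delta(S^*S\|S^*e^HS)\qquad\text{for invertible }S.\tag{3.1}$$

We call $\tau$ the *Gram matrix*. The function $\Theta$ is homogeneous in $\tau$, invariant under simultaneous unitary conjugation, and additive on direct sums. It obeys (2.2), with $|\tau|=\operatorname{Tr}\tau$ and with the operators $H$ added across tensor factors.

**Lemma 3.1.**

1. *Let $P$ be a projection commuting with $H$, and put $\bar\tau=P\tau P+P^\perp\tau P^\perp$. A single channel maps $G_{\bar\tau}(s)$ to $G_\tau(s)$ for all $s$. Hence $\Theta(\tau,H)\le\Theta(\bar\tau,H)$.*
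2. *If $\tau_0=\frac12(\tau_++\tau_-)$, a single channel maps $G_{\tau_0}\oplus G_{\tau_0}$ to $G_{\tau_+}\oplus G_{\tau_-}$. Hence $\Theta(\cdot,H)$ is concave.*

*Proof.* For the first claim, use the Kraus operators $\tau^{1/2}P\bar\tau^{-1/2}$ and $\tau^{1/2}P^\perp\bar\tau^{-1/2}$. For the second, apply the first to $\tau_+\oplus\tau_-$ and $H\oplus H$, with $P$ projecting onto the vectors $v\oplus v$. ∎

Monotonicity of $\Delta$ in its second entry places $\Theta(\tau,H)/\operatorname{Tr}\tau$ between the two numbers $\delta(1,e^{\pm\|H\|})$. We may therefore extend $\Theta(\cdot,H)$ to $\tau\ge0$ by closure.

### 3.2 Two functionals on curves

A *polynomial curve* is a finite sum $G(s)=\sum_he^{sh}M_h$, with $s,h$ real and $M_h\ge0$. A *curve* is a polynomial curve divided by a nonzero scalar polynomial curve. Curves are closed under sums, direct sums, tensor products and the maps $G\mapsto K^*GK$.

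The kernel of $G(s)$ does not depend on $s$, and we call $G$ *invertible* if it is zero. We put $|G|=\operatorname{Tr}G(0)$ and write a dot for $d/ds$.

If $G$ is invertible and $G'$ is any curve on the same space, then

$$\chi G-G'\ \text{ is a curve for some scalar curve }\chi.\tag{3.2}$$

Indeed, clear denominators, choose $c>0$ with $G(0)\ge cI$, and take $\chi=c^{-1}(\operatorname{Tr}G')\sum_he^{-sh}$, summed over the exponents of $G$.

Every polynomial curve can be written as $S^*e^{sH}S$ with $S$ rectangular. Define

$$\Delta^\flat(G)=\Delta\big(G(0)\|G(1)\big),\qquad \Delta^\sharp(S^*e^{sH}S)=\Theta(SS^*,H).$$

The first expression is computed on the support of $G$, and $\Delta^\flat(0)=0$. On the geodesic $\rho\#_s\sigma$, both functionals equal $\Delta(\rho\|\sigma)$.

**Lemma 3.2.** *The functional $\Delta^\sharp$ is well defined and extends to all curves. Each $\Psi\in\{\Delta^\flat,\Delta^\sharp\}$ is positively homogeneous, invariant under isometric embeddings, additive on direct sums, and obeys (2.2). Moreover,*

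$$\Psi(G+G')\le\Psi(G)+\Psi(G'),\qquad \sum_i\Psi(K_i^*GK_i)\le\Psi(G)\quad\text{if }\sum_iK_iK_i^*=I.\tag{3.3}$$

*Proof.* For $\Delta^\flat$, these properties follow from the DPI, the flag rule and (2.2).

For $\Delta^\sharp$, let $P_h$ be the spectral projections of $H$. The curve determines the matrices $M_h=S^*P_hS$. It therefore determines $(SS^*,H)$ up to unitary equivalence and a direct summand on which $SS^*$ vanishes. So $\Delta^\sharp$ is well defined, and it inherits the algebraic rules of $\Theta$.

The sum $G+G'$ is represented by stacking $S$ above $S'$, with $H\oplus H'$. Hence the first inequality is Lemma 3.1(1). The second is superadditivity of $\Theta$, applied to $SS^*=\sum_i(SK_i)(SK_i)^*$.

Finally, define $\Delta^\sharp(G/\chi)$ by imposing (2.2) on $G=\chi\otimes(G/\chi)$. The tensor rule makes this independent of the representation. All properties extend on taking common denominators. ∎

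### 3.3 Scalar curves

**Lemma 3.3.** *There is a probability measure $m$ on $[\min\{0,1-\alpha\},1]$ such that every nonzero scalar curve satisfies*

$$\Delta^\sharp(\phi)=\phi(0)\,\delta\big(1,e^{\ell(\log\phi)}\big),\qquad \ell(f):=\int\frac{f(s)-f(0)}s\,dm(s).\tag{3.4}$$

*The integrand at $s=0$ is $\dot f(0)$.*

*Proof.* For $\phi(s)=\mathbb E\,e^{s\xi}$, define $\kappa(\xi)$ by $\Delta^\sharp(\phi)=\delta(1,e^{\kappa(\xi)})$. This statistic fixes constants and is additive by (2.2). Here $\Delta^\sharp(\phi)=\Theta(\psi\psi^*,H)$, where $\psi$ is the vector of square roots of the probabilities and $H=\operatorname{diag}\xi$. Since $\Theta$ is nonincreasing in $e^H$, the statistic is monotone.

Subadditivity over the values of $\xi$ gives $\kappa\ge k_{1-\alpha}$. For an upper bound, take $\tau=\psi\psi^*+\varepsilon(I-\psi\psi^*)$ and measure the projection $\psi\psi^*$. The DPI gives $\Theta(\tau,H)\ge\delta(1,\phi(1))+O(\varepsilon)$, so $\kappa\le k_1$.

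Lemma 2.3 now proves (3.4) for these $\phi$, and (2.2) extends it to all scalar curves. ∎

We say that $\Psi\in\{\Delta^\flat,\Delta^\sharp\}$ *has two nodes* if its restriction to scalar curves has one of the following forms.

- **(N1)** $\operatorname{sgn}(\alpha-1)\,\phi(a)^\beta\phi(b)^{1-\beta}$ with $a\ne b$, where $0<\beta<1$ if $\alpha<1$ and $\beta>1$ if $\alpha>1$.
- **(N2)** $c\,\phi(a)\log\frac{\phi(a)}{\phi(b)}-c'\dot\phi(a)$, where $\alpha=1$, $a=0\ne b$ and $c>0$.
- **(N3)** $\phi(a)\exp\big(c\,\dot\phi(a)/\phi(a)\big)$, where $\alpha>1$ and $c\ne0$.

The functional $\Delta^\flat$ always has the two nodes $a=0$ and $b=1$.

**Lemma 3.4.** *Suppose that $t\mapsto\Delta^\sharp(\phi+t)$ is affine on $[0,\infty)$ for some nonconstant scalar polynomial curve $\phi$. Then $\mathbb D=\widehat D_\alpha$, or $\Delta^\sharp$ has two nodes. In the second case, if $\alpha<1$, then $a,b\in[0,1]$ and $\beta a+(1-\beta)b=1-\alpha$.*

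*Proof.* By homogeneity, $\varepsilon\mapsto\Delta^\sharp(1+\varepsilon\phi)$ is affine. Since $\ddot\phi>0$, the function $\phi$ takes each value at most twice, counted with multiplicity.

If $\alpha=1$, the second derivative at $\varepsilon=0$ is $\int_{(0,1]}s^{-1}(\phi(s)-\phi(0))^2\,dm(s)$. It vanishes, so $m$ is carried by $0$ and at most one other point. Thus (N2) holds, or $\Delta^\sharp$ is linear on scalar curves.

If $\alpha\ne1$, put $\Lambda(f)=f(0)+(1-\alpha)\ell(f)$. Then (3.4) reads $\operatorname{sgn}(\alpha-1)\exp\Lambda(\log\phi)$. Its Hessian at the constant function $1$ is

$$\operatorname{sgn}(\alpha-1)\big[\Lambda(f)\Lambda(g)-\Lambda(fg)\big].$$

This form is positive semidefinite on real exponential sums. Indeed, for each finite set of exponents containing $0$, it is a limit of Hessians at points with positive coefficients, where $\Delta^\sharp$ is convex.

The form vanishes at $f=g=\phi$. By Cauchy–Schwarz, $\Lambda\big((\phi-\Lambda(\phi))g\big)=0$ for all exponential sums $g$. By density in $C^1$ on compact intervals, this holds for all smooth $g$. Therefore $\Lambda$ annihilates every smooth function that vanishes at the zeros of $\phi-\Lambda(\phi)$, with their multiplicities. As $\Lambda(1)=1$, either

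$$\Lambda(f)=\beta f(a)+(1-\beta)f(b)\qquad\text{or}\qquad\Lambda(f)=f(a)+c\dot f(a).$$

If $\Lambda$ is a point evaluation, $\Delta^\sharp$ is linear on scalar curves. Otherwise the sign of the Hessian gives (N1) or (N3), after exchanging $a$ and $b$ if necessary. The claims for $\alpha<1$ follow from the support of $m$ and from $\Lambda(\mathrm{id})=1-\alpha$.

It remains to treat the linear case. Let $G=\sum_he^{sh}M_h$. Apply the second inequality of (3.3) to the diagonal entries of $G$, and the first to its terms $e^{sh}M_h$. The two bounds agree and give $\Delta^\sharp(G)=\sum_h\delta(1,e^h)\operatorname{Tr}M_h$. On geodesics, this says $\mathbb D=\widehat D_\alpha$. ∎

## 4. Flat directions

### 4.1 Propagation through tensor powers

Let $\Psi$ be $\Delta^\flat$ or $\Delta^\sharp$ on curves, or $-\Theta(\cdot,H)$ on positive semidefinite Gram matrices. In the last setting, a reducing subspace is also required to reduce $H$. We write $R_1\prec R$ if, for some $c>0$ and some $R_1'$ in the same cone,

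$$cR=R_1+R_1',\qquad c\Psi(R)=\Psi(R_1)+\Psi(R_1').$$

This relation obeys three rules.

- **(F1)** The elements $R_1\prec R$ form a convex cone on which $\Psi$ is additive. It contains $R$ and the direct summands of $R$.
- **(F2)** If $R_1\prec R$ and $\tilde R_1\prec\tilde R$, then $R_1\otimes\tilde R_1\prec R\otimes\tilde R$. Tensoring both sides with the same nonzero one-dimensional element does not change the relation.
- **(F3)** Let $K$ be a multiple of an isometry whose range reduces $R$. Then $R_1\prec R$ implies $K^*R_1K\prec K^*RK$.

For (F1), add two decompositions and note that subadditivity must be tight. Rule (F2) follows by expanding with (2.2). For (F3), pinch the decomposition by the range of $K$. This leaves $R$ unchanged and does not increase $\Psi(R_1)$ or $\Psi(R_1')$, so subadditivity is tight in each block.

The next lemma produces new flat directions from old ones. It uses averaged swaps to apply a matrix given through copies, an idea familiar from quantum principal component analysis [15].

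**Lemma 4.1 (Propagation).** *Let $R$ be invertible and $R_1,R_2\prec R$. Put $X=R_1R^{-1}$, and assume that $\operatorname{Tr}X$ is a positive constant. For $\lambda\in\mathbb R$, set*

$$Z=(X-\lambda)R_2(X-\lambda)^*.$$

*Then there is $Z'$ such that $Z_n:=Z+Z'/n\prec R$ for every $n\ge1$.*

For curves, these formulas are read pointwise in $s$. The limit $Z$ need not be a curve, since its kernel may depend on $s$.

*Proof.* After rescaling $R_1$ and $\lambda$, assume that $\operatorname{Tr}X=1$. Let $d$ be the dimension and $\omega\in(\mathbb C^d)^{\otimes d}$ the antisymmetric unit vector.

Consider one copy of $\mathbb C^d$ followed by $n$ blocks of $d$ copies. Let $W_i$ swap the initial copy with the first copy in block $i$. Put

$$J=\frac1n\sum_{i=1}^nW_i,\qquad Kv=(J-\lambda)(v\otimes\omega^{\otimes n}).$$

Permutations commute with tensor powers, so every matrix $g$ satisfies

$$g^{\otimes(1+nd)}K=(\det g)^nKg.\tag{4.1}$$

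By Schur's lemma, $K$ is a multiple of an isometry. By (4.1), its range reduces $R^{\otimes(1+nd)}$. In the Gram setting it also reduces the total $H$, which acts there as $H+n\operatorname{Tr}H$.

By (F2),

$$\tilde R:=R_2\otimes(R_1\otimes R^{\otimes(d-1)})^{\otimes n}\prec R^{\otimes(1+nd)}.$$

Now apply (F3), and use (F2) to remove the $n$ one-dimensional factors $\det R=\langle\omega,R^{\otimes d}\omega\rangle$. We obtain

$$Z_n:=d^n(\det R)^{-n}K^*\tilde RK\prec R.$$

Put $X_2=R_2R^{-1}$. Each one-copy marginal of $\omega$ is $I/d$, so (4.1) gives

$$Z_n=\operatorname{Tr}_{1,\dots,n}\big[(J-\lambda)(X_2\otimes X^{\otimes n})(J-\lambda)\big]R.$$

Under this partial trace, a single swap gives $XX_2$ on the left and $X_2X$ on the right. Two different swaps give $XX_2X$, and two equal swaps give $(\operatorname{Tr}X_2)X$. Since $XR=R_1=RX^*$,

$$Z_n=Z+\frac1n\big[(\operatorname{Tr}X_2)R_1-XR_2X^*\big].\qquad∎$$

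### 4.2 Functionals with two nodes

We now show that, with two nodes, the kernel of $Z$ can move only for the fidelity.

**Proposition 4.2.** *Suppose that $\Psi\in\{\Delta^\flat,\Delta^\sharp\}$ has two nodes. Exclude the case in which $\alpha<1$, $\beta=\frac12$ and $\Psi(G)=-F(G(a),G(b))$ for all invertible curves. Then every $Z$ from Lemma 4.1 satisfies*

$$\ker Z(b)\subseteq\ker Z(a)\quad\text{in (N1) and (N2)},\qquad \ker Z(a)\subseteq\ker\dot Z(a)\quad\text{in (N3)}.$$

*Proof for $\alpha\ge1$.* By (F1), $\Psi(Z_n)$ is affine in $1/n$ and hence bounded. By (3.3), it dominates the sum of the values of $\Psi$ on the diagonal entries of $Z_n$, in any orthonormal basis. These values are bounded below uniformly in $n$ and the basis; in (N2), use $x\log(x/y)\ge x-y$. Consequently,

$$\Psi(\langle u,Z_nu\rangle)\le C\|u\|^2\qquad\text{for all }u\text{ and }n.\tag{4.2}$$

In (N1) and (N2), a vector with $Z(b)u=0\ne Z(a)u$ violates (4.2) as $n\to\infty$.

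In (N3), suppose that $Z(a)u=0$ and $w:=\dot Z(a)u\ne0$. Since $Z(s)\ge0$, we have $\langle u,w\rangle=0$. The nonnegative function $f(s)=\langle u+\varepsilon w,Z(s)(u+\varepsilon w)\rangle$ satisfies

$$f(a)=\varepsilon^2\langle w,Z(a)w\rangle,\qquad\dot f(a)=2\varepsilon\|w\|^2+O(\varepsilon^2).$$

For small $\varepsilon\ne0$ the derivative is nonzero, so $f(a)>0$. Hence $f(a)\exp(c\dot f(a)/f(a))$ diverges as $\varepsilon\to0$ with $c\varepsilon>0$. This contradicts the limit of (4.2) as $n\to\infty$. ∎

*Proof for $\alpha<1$.* Put $Q=-\Psi$. This functional is nonnegative and superadditive, so it does not decrease when a curve is added. We assume that $\ker Z(a)\ne\ker Z(b)$ and derive the excluded case.

**Step 1.** We show that, for invertible $G$, the value $Q(G)$ depends only on $G(a)$ and $G(b)$.

Let $G,G'$ be invertible curves that agree at $a$ and $b$. After clearing denominators, write

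$$G'-G=\sum_i(x_i-y_i)N_i.$$

Here the $N_i\ge0$ form a basis of the Hermitian matrices, and $x_i,y_i$ are nonzero scalar polynomial curves that agree at $a$ and $b$. For $\varepsilon>0$, put

$$\eta_i=\varepsilon(x_i+y_i)+\frac{(x_i-y_i)^2}{\varepsilon(x_i+y_i)}.$$

Pólya's theorem [8, Theorem 56] states that a real form in $x,y$ that is positive on $[0,\infty)^2\setminus\{0\}$ has nonnegative coefficients after multiplication by a power of $x+y$. It follows that $\eta_i$ and $\eta_i-x_i+y_i$ are curves.

By (3.2), choose $\chi$ such that every $\chi G-N_i$ is a curve. Then

$$\Big(1+\chi\sum_i\eta_i\Big)G-G'=\sum_i\big[\eta_i(\chi G-N_i)+(\eta_i-x_i+y_i)N_i\big]$$

is a curve. At both nodes, $\eta_i=O(\varepsilon)$. Hence $Q(G')\le(1+O(\varepsilon))Q(G)$, and symmetry gives equality.

Any two positive definite matrices are the values at $a$ and $b$ of a reparametrized geodesic. We may therefore write $Q(G)=Q(G(a)\|G(b))$. This function of pairs is concave, multiplicative, additive on direct sums and nondecreasing under channels. It has degrees $\beta$ and $1-\beta$ in its two entries.

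We pass to its closure, which vanishes when either entry is zero. Rules (F1)–(F3) hold for $-Q$ on pairs, with the same proofs.

**Step 2.** We reduce to a pair of pure states. Put $z=(Z(a),Z(b))$ and $y=(R(a),R(b))$. By (F1), $Q(Z_n+\varepsilon R)$ is affine in $\varepsilon$, with slope $Q(y)$. Letting $n\to\infty$ and then using continuity on segments gives $Q(z+y)=Q(z)+Q(y)$. Thus $z\prec z+y$.

Let $k$ be the larger of the ranks of $Z(a)$ and $Z(b)$. By (F2) and (F3),

$$\wedge^kz=(\psi\psi^*,\varphi\varphi^*)\prec\wedge^k(z+y),$$

where $\psi$ and $\varphi$ are not both zero. Choose a supergradient $(A,B)$ of $Q$ at the invertible pair $\wedge^k(z+y)$. Then

$$Q(\rho\|\sigma)\le\operatorname{Tr}(A\rho+B\sigma),\qquad\text{with equality at }(\psi\psi^*,\varphi\varphi^*).\tag{4.3}$$

For a unit vector $v$ and all $p,q>0$, this gives $p^\beta q^{1-\beta}\le p\langle v,Av\rangle+q\langle v,Bv\rangle$. Hence $A,B>0$, and so $Q(\psi\psi^*\|\varphi\varphi^*)>0$.

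It follows that $\psi$ and $\varphi$ are nonzero and not orthogonal. They are not parallel, because $Z(a)$ and $Z(b)$ have different supports. Normalize them, and put $t=|\langle\psi,\varphi\rangle|^2\in(0,1)$ and $\rho_\varepsilon=\psi\psi^*+\varepsilon(I-\psi\psi^*)$. By (4.3) and homogeneity,

$$0<Q(\rho_0\|\varphi\varphi^*)\le Q(\rho_\varepsilon\|\varphi\varphi^*)\le Q(\rho_0\|\varphi\varphi^*)+O(\varepsilon).\tag{4.4}$$

**Step 3.** We identify $Q$. For a unit vector $v$ and Hermitian $L$, the number $\beta^{-1}\log Q(e^L\|vv^*)$ depends only on the spectral distribution of $L$ in $v$. This follows by splitting off the orthogonal complement of the cyclic subspace of $v$.

The resulting statistic satisfies the hypotheses of Lemma 2.3. Measuring $vv^*$ bounds it by $k_1$. Hence, for a probability measure $m'$ on $[-\infty,1]$,

$$\beta^{-1}\log Q(\rho_\varepsilon\|\varphi\varphi^*)=\int\frac1p\log\big(t+(1-t)\varepsilon^p\big)\,dm'(p).$$

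For $\varepsilon<1$ the integrand is nonpositive, and for $p\le0$ it decreases to $-\infty$ as $\varepsilon\downarrow0$. By (4.4), $m'$ is therefore carried by $(0,1]$. Subtracting the limit at $\varepsilon=0$ gives

$$\int\frac1p\log\Big(1+\frac{1-t}t\varepsilon^p\Big)\,dm'(p)=O(\varepsilon).$$

By Fatou's lemma, $m'$ is the point mass at $1$. Thus $Q(\rho\|vv^*)=\langle v,\rho v\rangle^\beta$ for every $\rho\ge0$ and every unit vector $v$. Exchanging the entries gives $Q(vv^*\|\sigma)=\langle v,\sigma v\rangle^{1-\beta}$. Therefore $t^\beta=t^{1-\beta}$, so $\beta=\frac12$ and $Q=F$ on pure states.

Purifications with maximal overlap [23] now give $Q\ge F$ on all pairs. A measurement that preserves the fidelity [6] gives $Q\le F$. ∎

## 5. Equality and recovery conditions

In this section, $\mathbb D$ obeys the flag rule and is neither $\widehat D_\alpha$ nor one of the $D_\alpha^{[r]}$.

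### 5.1 Rigidity in the Gram matrix

Let $Y$ be a supergradient of $\Theta(\cdot,H)$ at an invertible matrix. Then $\Theta(\tau,H)\le\operatorname{Tr}Y\tau$ for all $\tau\ge0$. The equality set $\Omega$ is a closed convex cone, by superadditivity and upper semicontinuity. If $R\in\Omega$ and $\tau\prec R$, then $\tau\in\Omega$.

**Proposition 5.1.** *If $\tau_1,\tau_2\in\Omega$ are invertible, then $\tau_1\tau_2^{-1}$ commutes with $H$ and with $Y$.*

*Proof.* Put $R=\tau_1+\tau_2$ and $C=\tau_1R^{-1}$. Since $\tau_1\tau_2^{-1}=C(I-C)^{-1}$, it suffices to treat $C$. We have $\tau_1\prec R$, so Lemma 4.1 gives

$$T_\lambda:=(C-\lambda)R(C-\lambda)^*\in\Omega,\qquad\lambda\in\mathbb R.$$

The matrix $C^*$ is diagonalizable with real spectrum, and its eigenspaces are the nonzero kernels of the $T_\lambda$. We must show that $H$ and $Y$ preserve these kernels. In Steps 1 and 2, suppose for a contradiction that $[C,H]\ne0$.

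**Step 1.** We show that $\Delta^\sharp$ has two nodes. Let $d$ be the dimension, $\omega$ the antisymmetric unit vector, and $H_d$ the sum of $H$ over $d$ tensor factors.

The line $\mathbb C\omega$ reduces $R^{\otimes d}$ and $H_d$, so $\omega\omega^*\prec R^{\otimes d}$. Also $\tau_1\otimes R^{\otimes(d-1)}\prec R^{\otimes d}$. Put

$$C_0=C-d^{-1}(\operatorname{Tr}C)I,\qquad\psi_\lambda=\big((C_0+\lambda)\otimes I\big)\omega.$$

By Lemma 4.1, every $\psi_\lambda\psi_\lambda^*$ lies in the equality set of any supergradient at $R^{\otimes d}$. Hence $\Theta(\psi_\lambda\psi_\lambda^*,H_d)$ is a polynomial of degree at most two in $\lambda$. On the other hand,

$$\langle\psi_\lambda,e^{sH_d}\psi_\lambda\rangle=e^{s\operatorname{Tr}H}\big(\phi(s)+\lambda^2\big),\qquad\phi(s)=\frac1d\big\|e^{sH/2}C_0e^{-sH/2}\big\|_2^2.$$

By (2.2), $\Delta^\sharp(\phi+t)$ is therefore affine in $t\ge0$. In an eigenbasis of $H$, we have $\phi(s)=d^{-1}\sum_{i,j}|(C_0)_{ij}|^2e^{s(h_i-h_j)}$. This is nonconstant because $[C,H]\ne0$. Lemma 3.4 now shows that $\Delta^\sharp$ has two nodes.

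The case excluded in Proposition 4.2 does not occur. By the last sentence of Lemma 3.4, it would give $\mathbb D=D_\alpha^{[r]}$ with $r=|a-b|/2$.

**Step 2.** Fix $\tau=T_\lambda\ne0$. Write $\tau=S_1S_1^*$ with $S_1$ injective, and put $S_2=R^{1/2}$. Consider the block curve $G=(G_{ij})$, with $G_{ij}(s)=S_i^*e^{sH}S_j$, and its invertible pinching $\bar G=G_{11}\oplus G_{22}$. Since $\tau,R\in\Omega$,

$$\Delta^\sharp(G)=\Theta(\tau+R,H)=\Theta(\tau,H)+\Theta(R,H)=\Delta^\sharp(\bar G).$$

The curve $\bar G$ is the average of $G$ and a unitary conjugate of $G$. Hence $G\prec\bar G$. Moreover, $\operatorname{Tr}G\bar G^{-1}$ is constant.

Apply Lemma 4.1 with $(R,R_1,R_2,\lambda)$ replaced by $(\bar G,G,G_{11}\oplus0,1)$. This gives

$$Z=0\oplus G_{21}G_{11}^{-1}G_{12}.$$

The matrix $Z(s)$ annihilates $0\oplus u$ exactly when $e^{sH}S_2u\in\ker\tau$. In (N1) and (N2), Proposition 4.2 therefore shows that $e^{(a-b)H}$ preserves $\ker\tau$. In (N3), $G_{21}$ is injective, so the proposition shows that $G_{12}(a)u=0$ implies $\dot G_{12}(a)u=0$.

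In every case, $H$ preserves $\ker\tau$. This contradicts $[C,H]\ne0$.

**Step 3.** We now know that $[C,H]=0$. Keep $\tau$, $S_1$ and $G_{11}$ as defined in Step 2. Let $S'$ have the same domain as $S_1$ and range in $\ker\tau$, and put $G'=S'^*e^{sH}S'$.

Since $H$ preserves $\ker\tau$, the operator $S_1+\varepsilon S'$ represents the curve $G_{11}+\varepsilon^2G'$. Choose $\chi$ such that $\chi G_{11}-G'$ is a curve. Subadditivity, (2.2) and (3.4) give

$$\begin{aligned}\operatorname{Tr}Y(S_1+\varepsilon S')(S_1+\varepsilon S')^*&\ge\Delta^\sharp(G_{11}+\varepsilon^2G')\\&\ge\Delta^\sharp\big((1+\varepsilon^2\chi)G_{11}\big)-\varepsilon^2\Delta^\sharp(\chi G_{11}-G')\\&=\operatorname{Tr}Y\tau+O(\varepsilon^2).\end{aligned}$$

Thus $\operatorname{Re}\operatorname{Tr}S'^*YS_1=0$ for every such $S'$. Hence $Y$ preserves the range of $\tau$, and therefore its kernel. ∎

### 5.2 From equality to the Petz cocycle

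**Theorem 5.2.** *If $\mathbb D$ obeys the flag rule and is neither $\widehat D_\alpha$ nor one of the $D_\alpha^{[r]}$, then $\mathfrak F(\mathbb D)=\mathfrak F_{\rm P}$.*

As in [4], the target is the cocycle identity (2.1). Step 2 below is related to the gradient conditions for saturation in [5]. Step 4 is the finite-dimensional argument behind Takesaki's theorem [22].

*Proof.* Let $(\rho,\sigma,\Phi)\in\mathfrak F(\mathbb D)$. Let $V$ be a Stinespring isometry of $\Phi$, and $\pi$ the maximally mixed state of its environment.

**Step 1.** Define the curves

$$R_1(s)=V(\rho\#_s\sigma)V^*,\qquad R(s)=\Phi(\rho\#_s\sigma)\otimes\pi.$$

The second is the average of the conjugates of the first by the Weyl unitaries of the environment. By hypothesis, $\Delta^\flat(R)=\Delta^\flat(R_1)$. Hence $R_1\prec R$.

The trace of $X=R_1R^{-1}$ is constant. Apply Proposition 4.2 to $\Delta^\flat$ with $R_2=R$; its excluded case is $\mathbb D=D_{1/2}^{[1/2]}$. We obtain

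$$\ker(X(1)^*-\lambda)\subseteq\ker(X(0)^*-\lambda),\qquad\lambda\in\mathbb R.$$

Since $X(1)^*$ is diagonalizable with real spectrum, $X(0)=X(1)$.

Put $\rho_0=R(0)$, $\sigma_0=R(1)$ and $S=\rho_0^{1/2}$. Define $H$ by $\sigma_0=Se^HS$, and set $T=S^{-1}X(0)S$. Then

$$V\rho V^*=STS,\qquad V\sigma V^*=STe^HS.\tag{5.1}$$

In particular, $T\ge0$ and $Te^H$ is Hermitian, so $[T,H]=0$.

**Step 2.** Let $Y$ be a supergradient of $\Theta(\cdot,H)$ at $\rho_0$. We show that $[T,Y]=0$.

Choose a subgradient $(A,B)$ of $\Delta$ at $(\rho_0,\sigma_0)$. By (3.1), every invertible $L$ satisfies

$$\operatorname{Tr}(AL^*L+BL^*e^HL)\le\Theta(LL^*,H)\le\operatorname{Tr}YLL^*,$$

with equality throughout at $L=S$. Differentiating the outer expressions at that point gives

$$YS=SA+e^HSB.$$

Since $R+R_1\prec R$, the pair $(A,B)$ is also a subgradient at

$$(\rho_1,\sigma_1)=\big(S(I+T)S,\ S(I+T)e^HS\big).$$

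By unitary invariance, $\operatorname{Tr}(AU\rho_1U^*+BU\sigma_1U^*)$ is maximal at $U=I$. Thus $\rho_1A+\sigma_1B=S(I+T)YS$ is Hermitian, which proves $[T,Y]=0$.

**Step 3.** Let $\mathcal N$ be the commutant of $\{H,Y\}$. It is a $*$-algebra containing $T$. For every unitary $U\in\mathcal N$,

$$\Theta(U\rho_0U^*,H)=\Theta(\rho_0,H)=\operatorname{Tr}YU\rho_0U^*.$$

Proposition 5.1 gives $U\rho_0U^*\rho_0^{-1}\in\mathcal N$. Since the unitaries span $\mathcal N$,

$$\rho_0\mathcal N\rho_0^{-1}=\mathcal N.$$

**Step 4.** The derivation $[\log\rho_0,\cdot\,]$ is a polynomial in conjugation by $\rho_0$, so it preserves $\mathcal N$. Derivations of $\mathcal N$ are inner. Therefore $\log\rho_0=N+N'$, with Hermitian $N\in\mathcal N$ and $N'\in\mathcal N'$. Put

$$\tilde\rho=e^{N'}\in\mathcal N',\qquad\tilde\sigma=e^{N'/2}e^He^{N'/2}\in\mathcal N',\qquad\tilde T=e^{N/2}Te^{N/2}\in\mathcal N.$$

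By (5.1),

$$(\rho_0,\sigma_0)=(e^N\tilde\rho,e^N\tilde\sigma),\qquad(V\rho V^*,V\sigma V^*)=(\tilde T\tilde\rho,\tilde T\tilde\sigma).$$

The support projection of $\tilde T$ is $VV^*$. Hence

$$V\rho^{it}\sigma^{-it}V^*=VV^*\tilde\rho^{it}\tilde\sigma^{-it}=VV^*\rho_0^{it}\sigma_0^{-it}=VV^*\big(\Phi(\rho)^{it}\Phi(\sigma)^{-it}\otimes I\big).$$

Compressing by $V$ gives (2.1). ∎

## 6. Exceptional divergences and quantum Markov chains

### 6.1 Completion of the classification

Let $0<\alpha<1$. Each $D_\alpha^{[r]}$ is additive, has the correct classical values and obeys the flag rule. Its DPI follows from Ando's inequality $\Phi(\rho\#_s\sigma)\le\Phi(\rho)\#_s\Phi(\sigma)$ for $0\le s\le1$ [1], because $F$ is nondecreasing in each entry and under channels.

Given $H$, write $\hat\tau=e^{(\alpha-1)H/2}\tau e^{(\alpha-1)H/2}$. By polar decomposition, the Gram function of $D_\alpha^{[r]}$ is

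$$\Theta(\hat\tau,H)=-\big\|e^{-rH/2}\tau e^{rH/2}\big\|_1.\tag{6.1}$$

Below, a channel between geodesics defines a triple by taking their normalized endpoints.

**Lemma 6.1.** *For each $0<\alpha<1$, one triple outside $\mathfrak F_{\rm P}$ saturates the DPI for every $D_\alpha^{[r]}$.*

*Proof.* Take

$$H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\tau_x=\begin{pmatrix}2+x&1\\1&2-x\end{pmatrix},\qquad x\in\{0,\pm1\}.$$

For $2\times2$ matrices, $\|M\|_1^2=\|M\|_2^2+2|\det M|$. Therefore

$$\big\|e^{-rH/2}\tau_xe^{rH/2}\big\|_1^2=14+2\cosh2r,\tag{6.2}$$

independently of $x$. By (6.1), the channel of Lemma 3.1(2) for $\hat\tau_{\pm1}$ preserves every $D_\alpha^{[r]}$.

If this triple were in $\mathfrak F_{\rm P}$, it would preserve $D$. For the Gram function of $D$, both $\hat\tau_{\pm1}$ would then lie in the equality set of a supergradient at $\hat\tau_0$. Proposition 5.1 would make $\tau_1\tau_{-1}^{-1}$ diagonal. Its off-diagonal entries are $-1$ and $1$, a contradiction. ∎

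*Proof of Theorem 1.1.* By Lemma 6.1, no exceptional divergence of order below one has the Petz class. The case $r=0$ shows that $\mathfrak F_{\rm BS}\ne\mathfrak F_{\rm P}$, which covers $1\le\alpha\le2$.

Conversely, suppose that a triple outside $\mathfrak F_{\rm P}$ preserves $\mathbb D$. If $\alpha=1$, Lemma 2.1 and Theorem 5.2 give $\mathbb D=\widehat D_1$.

If $\alpha\ne1$, decompose $\mathbb D$ by Proposition 2.2. The DPI deficits of the components are nonnegative and average to zero. Hence the triple preserves almost every component. By Theorem 5.2, almost every component is $\widehat D_\alpha$ or some $D_\alpha^{[r]}$.

For $\alpha<1$, the map $r\mapsto D_\alpha^{[r]}$ is continuous, and it is injective by (6.2). So $\mathbb D$ is an average over $r$.

For $\alpha>1$, we obtain $\mathbb D=\widehat D_\alpha$. Convexity of $\Delta$ then makes $A\mapsto\operatorname{Tr}\sigma A^\alpha$ convex for every $\sigma>0$. Thus $x^\alpha$ is operator convex, and $\alpha\le2$. ∎

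### 6.2 The hierarchy below order one

*Proof of Theorem 1.2.* Given admissible $r_1,\dots,r_k>0$, with $k\ge0$, we construct a triple in $\mathfrak F_{\rm BS}$ that preserves each $D_\alpha^{[r_j]}$ but only finitely many $D_\alpha^{[r]}$. We may then choose $r_{k+1}$ outside this finite set. With $r_0=0$, the averages

$$\mathbb D_k=\frac1{k+1}\sum_{j=0}^kD_\alpha^{[r_j]}$$

have strictly decreasing equality classes. By Lemma 6.1, none of these classes is $\mathfrak F_{\rm P}$.

Let $0<A<I$ be diagonal on $\mathbb C^{k+2}$ with distinct entries. Fix a real unit vector $w$ with no zero coordinate, and let $x\perp w$ be a real unit vector. On $\mathbb C^{k+2}\oplus\mathbb Ce$, put

$$\tau=A\oplus1,\qquad H=xe^*+ex^*,\qquad\Sigma=I-2ee^*.$$

Consider the channel of Lemma 3.1(1) for $\hat\tau$ and $P=ww^*$. By (6.1), it preserves $D_\alpha^{[r]}$ exactly when pinching by $P$ preserves the trace norm of $M_r=e^{-rH/2}\tau e^{rH/2}$. This always holds at $r=0$. In general it holds exactly when $P$ commutes with the polar unitary of $M_r$, which is the unique unitary maximizing $\operatorname{Re}\operatorname{Tr}U^*M_r$.

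The matrix

$$M_r\Sigma=e^{-rH/2}\tau\Sigma e^{-rH/2}$$

is Hermitian. It has exactly one negative eigenvalue $-\lambda_r$, with unit eigenvector $n$. The polar unitary of $M_r$ is $(I-2nn^*)\Sigma$. Since $\langle w,M_r\Sigma w\rangle>0$, the vector $n$ is not parallel to $w$. Thus equality holds exactly when $n\perp w$.

Put $u=e^{-rH/2}n$. Then $\langle w,u\rangle=\langle w,n\rangle$, and

$$(\tau\Sigma+\lambda_r)u=-\lambda_r(e^{rH}-I)u\in\operatorname{span}\{x,e\}.$$

The component of $u$ in $\mathbb C^{k+2}$ is therefore a multiple of $(A+\lambda_r)^{-1}x$. For $r>0$ it is nonzero, since $e$ is not an eigenvector of $e^{rH}$. Hence equality at $r>0$ is equivalent to

$$\langle w,(A+\lambda_r)^{-1}x\rangle=0.\tag{6.3}$$

Replacing $x$ by $-x$ conjugates $M_r\Sigma$ by $\Sigma$ and leaves $\lambda_r$ unchanged. So the left side of (6.3) is a continuous odd real function of $x$ on a $k$-sphere. By the Borsuk–Ulam theorem, some $x$ satisfies (6.3) at $r_1,\dots,r_k$.

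For this $x$, the rational function $\lambda\mapsto\langle w,(A+\lambda)^{-1}x\rangle$ is not identically zero. The simple eigenvalue $\lambda_r$ is analytic in $r\in\mathbb R$. It is nonconstant, because

$$\langle x-e,M_r\Sigma(x-e)\rangle=\exp(r)\big(\langle x,Ax\rangle-1\big)\longrightarrow-\infty\qquad(r\to\infty).$$

Thus (6.3) has finitely many solutions in each bounded interval. ∎

### 6.3 The two Markov classes

Fix an invertible state $\tau_C$. Following [4], define the one-sided, two-sided and reverse conditional mutual informations of $\mathbb D$ as its DPI deficits under $\operatorname{Tr}_A$ for the respective pairs

$$(\rho_{ABC},\rho_{AB}\otimes\tau_C),\qquad(\rho_{ABC},\rho_{AB}\otimes\rho_C),\qquad(\rho_{AB}\otimes\tau_C,\rho_{ABC}).$$

**Corollary 6.2.** *On invertible states, each of these three quantities vanishes exactly on the QMCs if $\mathbb D$ is not exceptional. It vanishes exactly on the BS-QMCs if $\mathbb D=\widehat D_\alpha$. For $\alpha\ge1$, no other case occurs.*

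*Proof.* Membership in $\mathfrak F_{\rm P}$ does not depend on the order of the two states. For the pairs above, it is equivalent to $I(A;C|B)_\rho=0$. Theorem 1.1 therefore gives the first and last claims. The second follows from $\mathfrak F(\widehat D_\alpha)=\mathfrak F_{\rm BS}$ and the coincidence of the three BS zero sets [3]. ∎

## 7. Discussion and outlook

For invertible states, Petz's theorem is a consequence of additivity, data processing and the classical values, apart from an explicit list of divergences. In particular, the collapse of the geodesic Markov chains in [4] does not depend on the chosen interpolation. Within this class of divergences, equality classes strictly between the Petz and BS classes exist exactly at the orders below one.

Invertibility cannot be dropped. For pure $\rho$, the extension of $D^t$ equals the BS entropy for every $t>0$ [4]. It is then preserved by an optimal preparation from a classical pair, which is irreversible when $\rho$ and $\sigma$ do not commute.

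### 7.1 Open problems

1. **Quantitative recovery.** The proof gives no remainder term. Can the DPI deficit of a relative entropy be bounded below by a recovery error, with a constant depending only on spectral bounds and on the measure $m$ of Lemma 3.3?

2. **Markov chains below order one.** Theorem 1.2 concerns general triples. We do not know which of its classes remain distinct on the tripartite pairs of Section 6.3.

3. **Von Neumann algebras.** Lemma 4.1 uses the determinant. An infinite-dimensional version of Theorem 1.1 would need a different way to propagate flat directions.
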